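# Fixed Prices and the Fragmentation Trap for Distributed Machine Learning Jobs: A Metastability Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— A distributed machine learning (ML) job runs more slowly when its workers are split over several servers. Slower jobs leave fewer idle slots, which forces more splitting. We ask what this feedback does to pricing. We study $S$ identical servers with Poisson arrivals of both single-worker and multi-worker jobs. Runtimes are exponential and grow by a factor $\gamma>1$ under splitting. Every paying job that fits is admitted, and no job migrates. Above an explicit load threshold, the cluster has a trap in which almost no job has two workers on one server. The trap lasts for a time exponential in $S$ under every non-anticipating placement rule. It makes fixed prices asymptotically suboptimal. Suppose that the whole market fits the cluster and that job sizes divide the server size. For large $S$, the best fixed per-worker price, combined with the best placement rule, earns in the worst case a fraction $1-\Theta(\gamma-1)$ of the optimal long-run profit as $\gamma\downarrow1$, and a fraction $\Theta(\log\log\gamma/\log\gamma)$ as $\gamma\to\infty$. A two-price policy approaches the optimum while posting its second price for an exponentially small fraction of the time.**

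***Index Terms*— Machine learning, static pricing, online placement, metastability.**

## I. Introduction

TRAINING a large machine learning (ML) model involves many workers, which exchange updates with parameter servers (PSs) in every iteration. The exchange is cheap inside a physical server and expensive between servers. The time for which a job holds its resources therefore depends on where the provider puts it.

Zhou, Zhang, Lui and Li [1] build this dependence into a pricing model. A job is admitted if its owner accepts the price and the cluster has enough idle resources in total. Their placement algorithm, PA, uses a single server when possible and splits the job otherwise. Their pricing algorithm, DPS, begins with a phase of zero prices, estimates the mean runtime from completed jobs, and is measured against the best fixed price.

This benchmark is well supported when holding times are exogenous, since fixed prices are then asymptotically optimal in large systems [2]. Here holding times are not exogenous. A full cluster has no choice about placement, so it splits jobs. Split jobs stay longer, so the cluster remains full. This raises a question: *If runtime depends on placement, does a price determine how the cluster behaves, and how much can the best fixed price earn?*

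We answer it for a continuous-time version of the model of [1], with one worker type, Poisson arrivals and exponential runtimes. Splitting multiplies the mean runtime by $\gamma>1$. Single-worker jobs make up a share $\sigma\in(0,1)$ of the demand for slots. The load $\rho$ is normalized so that $\rho=1$ fills the cluster when nothing is split.

First, we identify the threshold $1/\Gamma$, where $\Gamma=\sigma+(1-\sigma)\gamma$. Below it, every placement rule serves almost all demand in the long run. Above it, there is a congested, almost completely fragmented regime that no placement rule can leave in subexponential time. An overload of constant duration suffices to enter this regime, which then persists over an explicit range of lower loads.

Second, we determine the order of the long-run loss of a fixed per-worker price when the market fits the cluster. The largest fraction of capacity that can be sold is $1-\Theta(\gamma-1)$ for $\gamma$ near one, and $\Theta(\log\log\gamma/\log\gamma)$ for large $\gamma$. The upper bounds hold for all placement rules, and PA attains both orders. A constant loss remains even with a separate fixed price for each job size.

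Third, when job sizes divide the server size, a two-price policy removes the loss. Thus an exponentially rare price change can be worth a factor that is unbounded in $\gamma$.

Finally, we let the slowdown depend on how a job is spread. A trap still exists whenever the load would exceed capacity with every worker of each job on a different server.

Sec. II discusses earlier work, and Sec. III gives the model. Sec. IV presents the algorithm and the main theorems. Sec. V treats general slowdowns, and Sec. VI concludes. Proofs are in the Appendix.

## II. Related Work

### A. Pricing Reusable Resources

Paschalidis and Tsitsiklis [2] prove that fixed prices are asymptotically optimal in large multi-class loss systems. Besbes et al. [3] show that a fixed price earns at least $15/19$ of the optimum at every capacity, for one class with concave revenue. Elmachtoub and Shi [4] extend this to general holding times and to several classes of unit-size customers, with one price per class. Their guarantee tends to one as capacity grows. Balseiro et al. [5] show that two prices improve the rate of convergence.

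In these models the allocation does not affect holding times. In ours the relative loss does not vanish with scale. A common price for unlike classes is known to perform badly [4], but that is not the cause here. All our jobs have the same budget distribution per worker, so one price is optimal in the fluid relaxation.

### B. Metastability in Loss Networks

The closest phenomenon is the bistability of dynamic alternative routing, analyzed by Gibbens, Hunt and Kelly [6]. There a rerouted call uses two links instead of one. Rigorous results on multiple equilibria and exponential time scales include [7], [8] and [9]. Trunk reservation is the classical remedy [10], and our algorithm is a simple variant of that idea.

Those metastability results concern specified routing dynamics. Ours hold for every placement rule, including randomized and history-dependent ones. We also compare the lifetimes of the two regimes, which gives the law in $\gamma$.

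We borrow drift estimates from Hajek [11] and the comparison of transition costs from Freidlin and Wentzell [12]. Treating idle capacity as a fast variable follows Hunt and Kurtz [13]. We handle that variable by the standard device of adding a bounded correction to a Lyapunov function.

### C. Fragmentation and Placement

Coffman et al. [14] study a saturated spectrum band in which requests can be fragmented, with holding times unaffected by fragmentation. Stolyar [15] studies packing of unsplittable jobs and notes that global convergence can fail in finite server pools. Zaharia et al. [16] observe that immediately reusing freed slots harms data locality. We know of no earlier analysis of the feedback between splitting and runtime, or of its effect on fixed prices.

## III. Problem Model

### A. System Model and Job Information

There are $S$ servers, each with $c\ge2$ worker slots. Let $n=cS$ and $[c]=\{1,\dots,c\}$. A job of size $d\in[c]$ needs $d$ workers and $d$ PSs. PS capacity is ample on every server, so only worker slots matter. The linear tariff of [1] then reduces to one price $p$ per worker. A job of size one is called a *single*.

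### B. Stochastic Assumptions

Fix shares $\sigma_d\ge0$ with $\sum_d\sigma_d=1$ and $\sigma:=\sigma_1\in(0,1)$. Users with jobs of size $d$ form independent Poisson streams of rates $\sigma_d\rho_{\max}n/d$. Budgets per worker are i.i.d. copies of a variable $v\in[0,1]$, independent of size. Price $p$ induces the *load*
$$\rho(p)=\rho_{\max}\Pr[v\ge p].$$
The market *fits* if $\rho_{\max}\le1$.

From now on, an arrival means a user who accepts the price. Jobs of size $d$ arrive at rate $\rho_dn/d$, where $\rho_d=\sigma_d\rho(p)$. We also consider *menus*, which have a separate price $p_d$ for each size. Then $\rho_d=\sigma_d\rho(p_d)$ and $\rho=\sum_d\rho_d$.

### C. Runtime of Jobs

A job is *collocated* if it lies on one server, and *split* otherwise. It is *scattered* if no two of its workers share a server. Singles are both collocated and scattered.

Runtimes are independent and exponential, with mean $1$ for a collocated job and $\gamma>1$ for a split job. This is [1, Eq. (1)] with an exponential amount of training and a common ratio $\gamma-1$ of transmission time to computation time.

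Write $\gamma_d$ for the mean runtime of a scattered job of size $d$. Thus $\gamma_1=1$ and $\gamma_d=\gamma$ for $d\ge2$. Put $\Gamma=\sum_d\sigma_d\gamma_d$.

### D. Decision Variables

As in [1, Eq. (2a)], an arrival of size $d$ is admitted exactly when at least $d$ slots are idle. A *placement rule* chooses its slots. The rule may use the entire history, all parameters and randomization, but not future arrivals or realized runtimes. Jobs never move.

### E. Problem Formulation

The *goodput* is
$$u=\limsup_{T\to\infty}\frac{1}{nT}\,\mathbb E[\text{total size of the jobs admitted in }[0,T]].$$
A fixed price $p$ earns profit $pnu$ per unit time. Let $u^*$ be the supremum of $u$ over fixed prices with $\rho\le1$, placement rules and initial states.

On each server, the slots of each job form a *block*, and the idle slots, if any, form one more. Define
$$W=\sum_{\text{blocks }B}(|B|-1).$$
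At most $W$ jobs are not scattered.

**TABLE I. State variables**

| Symbol | Meaning |
|---|---|
| $F$ | number of idle slots |
| $Z_d$ | slots held by scattered jobs of size $d$, with $Z=Z_1$ |
| $X$ | slots held by collocated multi-worker jobs |
| $Y$ | slots held by split jobs |
| $D$ | rate at which slots are released |

We have $F+Z+X+Y=n$ and $X\le2W$. With $\zeta=1-1/\gamma$,
$$D=Z+X+Y/\gamma=(n-F)/\gamma+\zeta(Z+X).\tag{1}$$
The numbers of slots admitted and released differ by at most $n$. Hence $u$ is also the long-run average of $\mathbb ED/n$.

Throughout, $c$ and the shares are fixed, and constants may depend on them. The symbol $o(1)$ refers to $S\to\infty$ with the other parameters fixed. It is uniform over placement rules and initial histories. Logarithms are natural.

### F. Challenges

An arbitrary rule need not have a fluid limit, and the controlled process need not be Markov. We therefore need inequalities that hold for every possible placement decision. In addition, both regimes last exponentially long, so the long-run profit depends on which exponent is larger.

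## IV. Algorithm Design and Analysis

*Main Idea:* An admission *cuts* an idle block if it takes only part of it. Each cut lowers $W$ by one. A departure raises $W$ only on servers that already have an idle slot. A saturated cluster has few such servers, whereas singles keep cutting the blocks that are released. Thus $W$ falls under any rule. The jobs then run slowly enough to sustain the saturation.

### A. Algorithm Design

Suppose that every size with $\sigma_d>0$ divides $c$. The following policy can be wrapped around any base pricing algorithm.

**Algorithm 1** Guarded Pricing Algorithm (GPA)

**Initialize:** Start with an empty cluster. For each $d$ with $\sigma_d>0$, form a pool of $\lfloor\sigma_dS\rfloor$ servers. Divide each of these servers into cells of $d$ slots.

**Upon** a request of size $d$:

1. If every pool has an idle cell, post the base price.
2. Otherwise, post the guard price $2$, which no user accepts.
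3. If the user accepts, place the job in an idle cell of pool $d$.

### B. Discussion

The two regimes can be far apart at a modest slowdown. Take $c=8$, $\gamma=2$, and equally many jobs of sizes one and eight. Then $\sigma=1/9$ and $1/\Gamma=9/17$.

At load $0.9$, a large empty cluster with pooled placement serves every job for an exponentially long time (Theorem 3). Now remove the guard, raise the load to $1.08$ for a sufficiently long constant time, and restore it to $0.9$. By Theorem 1, $D/n$ then stays below $0.57$ for an exponentially long time, however the jobs are placed.

A zero-price exploration phase can create such an overload. In that case it changes the mean runtime that it was intended to measure.

### C. Theoretical Analysis

*1) The Trap:* Define
$$f(\rho)=\sigma\rho+(1-\sigma\rho)/\gamma .$$
Then $f(\rho)<\rho$ exactly when $\rho\Gamma>1$.

**Theorem 1:** Fix $\gamma>1$ and $\eta>0$. The following statements hold for every placement rule, with constants $\kappa,t_0>0$ that do not depend on the rule or on $S$.

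(i) At a fixed price with $\rho\Gamma<1$, the goodput is $\rho-o(1)$ from every initial state.

(ii) At a fixed price with $\rho\Gamma>1$, there is an initial state, independent of the rule, from which with probability $1-o(1)$
$$W\le\eta n\quad\text{and}\quad D\le(f(\rho)+\eta)n\qquad\text{throughout }[0,e^{\kappa S}].$$

(iii) Let $\rho_+>1$ and $f(\rho_+)<\rho_-\le\rho_+$. Suppose that the load is $\rho_+$ until a fixed time $t_1\ge t_0$. Afterwards, let any non-anticipating per-worker pricing keep it in $[\rho_-,\rho_+]$. From every initial state, with probability $1-o(1)$,
$$W\le\eta n\quad\text{and}\quad D\le(f(\rho_+)+\eta)n\qquad\text{throughout }[t_1,t_1+e^{\kappa S}].$$

*Proof:* See Appendix G. □

Part (iii) allows $\rho_-<1$ whenever $\sigma\rho_+<1$, that is, whenever the singles alone do not overload the cluster.

*2) The Value of a Fixed Price:* Our main result identifies what a fixed price can achieve in the long run.

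**Theorem 2:**

(a) For every $\gamma_0>1$ there is $\kappa>0$ such that, for each $\gamma\in(1,\gamma_0]$ and all large $S$,
$$1/\Gamma-o(1)\le u^*\le1-\kappa(\gamma-1).$$

(b) For each sufficiently large $\gamma$ and all large $S$,
$$\frac{\log\log\gamma}{32c^2\log\gamma}-o(1)\le u^*\le100c\,\frac{\log\log\gamma}{\log\gamma}.$$
PA attains the lower bounds in (a) and (b) from every initial state.

(c) Suppose that the market fits. The upper bound in (a) also holds for fixed menus. In the regime of (b), every fixed menu has goodput at most
$$\max\{\sigma,1-\sigma\}+100c\log\log\gamma/\log\gamma .$$

*Proof:* See Appendix H. □

The rate in (b) comes from comparing two rare events. At a small load $\rho$, falling into the trap has probability $\exp(-\Theta(S\log(1/\rho)))$. Escaping requires about $\rho S$ slow jobs to finish early, which has probability $\exp(-\Theta(\rho S\log\gamma))$. The exponents balance when $\rho\asymp\log\log\gamma/\log\gamma$. Lemmas 6 and 7 below prove the bounds needed for this comparison. The constants in (b) are not optimized, and they make it informative only for very large $\gamma$.

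A menu can avoid the collapse in (b) by selling only to singles. Part (c) shows that for $\sigma=1/2$ its goodput is nevertheless at most $1/2$ in the limit $\gamma\to\infty$.

*3) The Value of the Guard:*

**Theorem 3:** Suppose that the job sizes divide $c$. GPA never splits a job or loses an arrival. For each $\rho<1$ there are $\kappa,t_0>0$ with the following properties for large $S$.

(i) Suppose that the base price has load $\rho$ from a fixed time $t_1$ on, after arbitrary earlier prices. At each time $t\ge t_1+t_0$, the guard is active with probability at most $e^{-\kappa S}$. Hence $u\ge\rho(1-e^{-\kappa S})$.

(ii) If $t_1=0$, then with probability $1-o(1)$ the guard is not used before time $e^{\kappa S}$.

**Corollary 1:** Suppose that the job sizes divide $c$, and start with an empty cluster. Consider the ratio of the best long-run profit at a fixed per-worker price to the best long-run profit of any policy, with placement optimized in both. Take its lower limit as $S\to\infty$. Let $r(\gamma)$ be the infimum of this limit over markets that fit and have continuous budget distributions. Then, uniformly over $\gamma>1$,
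$$\frac1{r(\gamma)}-1=\Theta\!\left(\frac{\log\gamma}{\log\log(16\gamma)}\right).$$

*Proof of both statements:* See Appendix I. □

*4) Supporting Lemmas:* The proofs have three steps. We first record two probabilistic tools, then construct a potential that works for every rule, and finally estimate the transition costs for large $\gamma$.

For a function $V$ of the state, let $\mathcal LV$ be its drift given the history. This is the sum, over the possible next events, of the event rate times the change $\Delta V$. If $\rho\le R-1$, the total event rate is at most $Rn$. Also,
$$\mathcal LF=D-\rho n\ \text{ if }F\ge c,\qquad \mathcal LF\le n\ \text{ always}.\tag{2}$$

**Lemma 1 (Drift, after [11]):** Let $J,R\ge1$, $\alpha\in(0,1]$ and $\ell\ge0$. Suppose that $|\Delta V|\le J$ and that the total event rate is at most $Rn$. Suppose that, before a stopping time $\tau$, we have $\mathcal LV\le-\alpha n$ whenever $V\ge\ell$. Put $\theta=\alpha/(2J^2R)$.

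(a) If $V(0)\le\ell$, then $\Pr[\sup_{t'\le t\wedge\tau}V(t')\ge\ell+x]\le(1+Rnt)e^{-\theta x}$.

(b) If $\tau=\infty$, $V(0)\le Bn$ and $t\ge2B/\alpha$, then $\Pr[V(t)\ge\ell+x]\le(2+2R/(\theta\alpha))e^{-\theta x}$.

**Lemma 2 (Long-Run Occupation):** Let $\mathcal A\subseteq\mathcal B$ be sets of states. Suppose that after every history, $\mathcal A$ is hit within time $t_0$ with probability at least $q$. Suppose that after every history ending in $\mathcal A$, the process stays in $\mathcal B$ for time $H$ with probability at least $1/2$. Then the long-run expected fraction of time outside $\mathcal B$ is at most $2t_0/(qH)$.

*Proof of both lemmas:* See Appendix A. □

Let $r_{\rm cut}$ be the rate of admissions that cut at least one block.

**Lemma 3 (Paying for Increases of $W$):** Let all mean runtimes be at least one, and let $\rho\le R-1$. For $\varepsilon\in(0,1]$ and $\omega\ge1$, define
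$$h(x)=\int_0^x\min\Big\{1,\frac{w}{\varepsilon\omega n}\Big\}\,dw,\qquad\Psi=W+c\,\omega\,h(F).$$
If $D\le\rho n-\max\{\varepsilon n,F/\omega\}$, then $\mathcal L\Psi\le-r_{\rm cut}+3c^3R/\varepsilon$.

*Proof:* See Appendix B. □

The next two lemmas are reused in Sec. V. They assume only that all mean runtimes lie in $[1,\gamma_0]$, and that $\rho_1\ge s>0$ and $\rho\le R-1$ at all times. Their constants depend only on $c,\gamma_0,s,R$ and a parameter $\delta\in(0,1)$. In particular, they do not depend on the margin $\varepsilon\in(0,1]$ in the *overload condition*
$$D\le(\rho-\varepsilon)n-F/\gamma_0.\tag{3}$$

**Lemma 4 (Potential):** There are a constant $a\in(0,1]$ and a function $\Phi$ with
$$W-1\le\Phi\le W+2c\gamma_0F,\qquad|\Delta\Phi|\le3c^2\gamma_0,$$
such that, for large $n$, $\mathcal L\Phi\le-a\varepsilon n/2$ whenever $\Phi\ge\delta n$ and (3) holds.

*Proof:* See Appendix C. □

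For $y\in[0,\infty]^c$, define the trap $\mathcal S$ and its core $\mathcal C$ by
$$\mathcal S=\{W\le\delta n,\ \ Z_d\le(y_d+\delta)n\ \ \forall d\},$$
$$\mathcal C=\{W+2c\gamma_0F\le\delta n/2,\ \ Z_d\le(y_d+\delta/2)n\ \ \forall d\}.$$

**Lemma 5 (Staying and Entering):** Suppose that $y_d\ge\gamma_d\rho_d$ for all $d$ at all times. There are constants $\kappa_1,\kappa_2,C>0$ with the following properties.

(a) If (3) holds on $\mathcal S$, then a process started in $\mathcal C$ stays in $\mathcal S$ for time $e^{\kappa_1\varepsilon n}$ with probability $1-o(1)$.

(b) If $\rho\ge1+\varepsilon$, then from any state the process is in $\mathcal C$ at any given time $t\ge C/\varepsilon$ with probability $1-o(1)$.

(c) Let $R=3$, and let the loads be constant with $\rho\in[1-x,1]$, where $0<x\le\min\{1/4,\kappa_2\varepsilon\}$. Suppose that (3) holds on $\mathcal S$ and that $y_d\ge\gamma_d\rho_d(1+x)/\rho$ for all $d$. Then the long-run fraction of time outside $\mathcal S$ is $o(1)$.

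*Proof:* See Appendix D. □

**Lemma 6 (Collapse):** Fix $\beta\in(0,1/(2c)]$. Let $\gamma$ be sufficiently large, and put $\delta=20c\log\log\gamma/\log\gamma$. Suppose that the loads are constant with $5\delta\le\rho\le1$. Suppose that singles, and jobs of some size $d_*\ge2$, each arrive at rate at least $\beta\delta n$. Then every placement rule has $u\le4\delta+o(1)$.

*Proof:* See Appendix E. □

**Lemma 7 (Recovery):** Let $\gamma$ be sufficiently large, and let the load be constant with $\rho\le\log\log\gamma/(32c^2\log\gamma)$. Consider any rule that collocates a job whenever some server is empty. Then $u=\rho-o(1)$ from every initial state.

*Proof:* See Appendix F. □

## V. Extension to Dynamic Allocation of Bandwidth

With dynamic bandwidth allocation [1, Sec. V], the slowdown depends on how a job is spread. One might hope to avoid the trap by splitting each job over only a few servers.

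We now let the mean runtime be any function of the job's worker placement with values in $[1,\gamma_0]$. It equals $1$ for a collocated job and $\gamma_d$ for a scattered job of size $d$. As before, $\Gamma=\sum_d\sigma_d\gamma_d$.

**Theorem 4:** The following statements hold in this model for every placement rule, with $\kappa>0$ independent of the rule and of $S$.

(i) Let $\eta>0$, and fix a price with $\rho\Gamma>1$. There is an initial state from which, with probability $1-o(1)$,
$$W\le\eta n\quad\text{and}\quad D\le\big(\rho-(\rho\Gamma-1)/\gamma_0+\eta\big)n\qquad\text{throughout }[0,e^{\kappa S}].$$

(ii) If $\Gamma>1$, then $u^*\le1-\kappa$ for all large $S$.

*Proof:* See Appendix J. □

The conditions $\rho\Gamma>1$ and $\Gamma>1$ involve only scattered jobs. The conclusions therefore hold even if every other way of splitting a job is free of cost.

## VI. Conclusion

When runtime depends on placement, the same price and placement rule can support both an efficient regime and a fragmented one. In our model, no placement rule removes the second regime if every paying job that fits must be admitted. We determined the order of the resulting long-run loss of a fixed per-worker price, and showed that a rarely used guard price removes it when job sizes divide the server size.

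Theorem 2 takes the horizon to infinity before the cluster size. On short horizons, the route into the trap that we establish is an overload, as in Theorem 1(iii). Sharp constants, general runtime distributions and rules that know realized runtimes remain open.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* We have $\theta J\le1/2$, and $e^w\le1+w+w^2$ for $|w|\le1$. Hence, before $\tau$ and for $V\ge\ell$,
$$\mathcal Le^{\theta V}\le(-\theta\alpha n+\theta^2J^2Rn)e^{\theta V}=-\tfrac12\theta\alpha n\,e^{\theta V}.$$
For $V<\ell$ we have $\mathcal Le^{\theta V}\le Rne^{\theta\ell}$. Stop the process at $t\wedge\tau$ or on reaching $\ell+x$. Dynkin's formula and Markov's inequality give (a).

For (b), in all states
$$\mathcal Le^{\theta V}\le-\tfrac12\theta\alpha n\,e^{\theta V}+(R+\tfrac12\theta\alpha)ne^{\theta\ell}.$$
Therefore
$$\mathbb Ee^{\theta V(t)}\le e^{\theta n(B-\alpha t/2)}+\big(1+2R/(\theta\alpha)\big)e^{\theta\ell}.$$
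Markov's inequality finishes the proof. □

*Lemma 2.* Divide time into cycles. A cycle consists of a search, which ends on hitting $\mathcal A$, followed by a stay, which ends on leaving $\mathcal B$. Given the history at the start of a cycle, its search has mean length at most $t_0/q$. Its stay, truncated at $H$, has mean length at least $H/2$.

Let $M$ be the number of cycles begun by time $T$. Their truncated stays sum to at most $T+H$, so $\mathbb EM\le2(T/H+1)$. All time outside $\mathcal B$ belongs to searches, whose expected total length is at most $(t_0/q)\mathbb EM$. Divide by $T$ and let $T\to\infty$. □

### B. Proof of Lemma 3

An admission lowers $W$ by the number of blocks that it cuts. A departure raises $W$ by one for each of the job's servers that already has an idle slot. There are at most $F$ such servers. Each hosts fewer than $c$ jobs, and each job departs at rate at most one. Hence
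$$\mathcal LW\le cF-r_{\rm cut}.$$

The derivative $h'$ is Lipschitz with constant $1/(\varepsilon\omega n)$, and $|\Delta F|\le c$. Therefore
$$c\omega\,\mathcal Lh(F)\le c\omega\,h'(F)\,\mathcal LF+c^3R/(2\varepsilon).$$

If $F\ge c$, then (2) gives
$$h'(F)\mathcal LF\le-h'(F)\max\{\varepsilon n,F/\omega\}=-F/\omega,$$
which cancels the term $cF$. If $F<c$, then $cF\le c^2$ and $c\omega h'(F)\mathcal LF\le c^2/\varepsilon$. The claim follows in both cases. □

### C. Proof of Lemma 4

Call a state *open* if some server has at least two idle slots. Put $b=s/(2R)$. Let $g=b^F$ in open states and $g=0$ otherwise. We claim that
$$r_{\rm cut}+\mathcal Lg\ge b^{F+c}\,W/(c\gamma_0).\tag{4}$$

In an open state, singles arrive at rate at least $2bRn$. Wherever a single is placed, either it cuts a block, or it leaves an open state with $F-1$ idle slots. In both cases, the indicator of a cut plus the new value of $g$ is at least $b^{F-1}$. For every other event this sum is nonnegative. Thus
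$$r_{\rm cut}+\mathcal Lg\ge2bRn\cdot b^{F-1}-Rn\,b^F=Rn\,b^F,$$
which implies (4).

In any other state, $g=0$ and idle blocks contribute nothing to $W$. At least $W/c$ jobs therefore hold a block of two or more slots. Each departs at rate at least $1/\gamma_0$, leaving an open state with at most $F+c$ idle slots. This proves (4).

Take $\Psi$ from Lemma 3 with $\omega=\gamma_0$, and set
$$a=b^{2c}\delta/(4c\gamma_0),\qquad\Phi=\Psi+aF-g.$$
The stated bounds on $\Phi$ and $\Delta\Phi$ follow from $0\le h'\le1$ and $0\le g\le1$. Under (3), Lemma 3 and (4) give
$$\mathcal L\Phi\le3c^3R/\varepsilon+a\,\mathcal LF-b^{F+c}W/(c\gamma_0).$$

If $F\ge c$, then $a\mathcal LF\le-a\varepsilon n$. If $F<c$ and $\Phi\ge\delta n$, then $W\ge\delta n/2$ for large $n$, so the last two terms sum to at most $an-2an$. In both cases $\mathcal L\Phi\le-a\varepsilon n/2$ for large $n$. □

### D. Proof of Lemma 5

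We have $\mathcal LZ_d\le\rho_dn-Z_d/\gamma_d$. Hence, for finite $y_d$ and $w>0$,
$$\mathcal LZ_d\le-wn/\gamma_0\quad\text{whenever }Z_d\ge(y_d+w)n.\tag{5}$$

(a) Let $\tau$ be the exit time from $\mathcal S$. Use Lemma 4 with $\delta/2$ in place of $\delta$. Initially $\Phi\le\delta n/2$, and an exit through $W$ requires $\Phi>\delta n-1$. Apply Lemma 1(a) to $\Phi$. Apply it also to each $Z_d$ with finite $y_d$, using (5) with $w=\delta/2$. For a suitable constant $\kappa_1$,
$$\Pr[\tau\le t]\le(c+1)(1+Rnt)e^{-2\kappa_1\varepsilon n}.$$
Take $t=e^{\kappa_1\varepsilon n}$.

(b) Since $D\le n-F$, condition (3) holds in every state. Apply Lemma 1(b) to the following functions:

- the function $\Phi\le3c\gamma_0n$ given by Lemma 4 with $\delta/8$ in place of $\delta$;
- $F$, with $\ell=c$ and $\alpha=\varepsilon$;
- each $Z_d$ with finite $y_d$, using (5) with $w=\delta/4$.

Each application requires time at most $C/\varepsilon$. With probability $1-o(1)$ we obtain $W\le\delta n/4$, $2c\gamma_0F\le\delta n/4$ and $Z_d\le(y_d+\delta/2)n$ for all $d$.

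(c) Multiply all arrival rates by $k=(1+x)/\rho\le1+3x$, and keep the same placement rule. The new load is $1+x$. By (b), the modified process is in $\mathcal C$ at time $t_0=C/x$ with probability at least $1/2$.

Let $\nu\le n$ be the original arrival rate, and let $A$ be the number of arrivals by time $t_0$. The likelihood ratio of the modified law to the original law is $\Lambda=k^Ae^{-(k-1)\nu t_0}$. Under the original law,
$$\mathbb E\Lambda^2=e^{(k-1)^2\nu t_0}\le e^{9Cxn}.$$
By the Cauchy–Schwarz inequality, the original process is in $\mathcal C$ at time $t_0$ with probability at least $q=\frac14e^{-9Cxn}$. This holds after every history.

Set $\kappa_2=\kappa_1/(18C)$. By (a) and Lemma 2, the fraction of time outside $\mathcal S$ is at most $8t_0e^{-\kappa_1\varepsilon n/2}=o(1)$. □

### E. Proof of Lemma 6

Let $U=n-Y=F+Z+X$, and put
$$\mathcal A=\{U\le\delta n\},\qquad\mathcal B=\{U\le3\delta n\}.$$
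The total event rate is at most $2n$. For large $\gamma$ we have $1/\gamma\le\delta$, so $D\le U+n/\gamma\le4\delta n$ on $\mathcal B$. It suffices to show that the fraction of time outside $\mathcal B$ is $o(1)$.

*Step 1: entering $\mathcal A$.* From any state, prescribe the following events.

1. If $F\ge1$, a single arrives. If $F=0$ and $X>\delta n/2$, a collocated multi-worker job departs. Continue until $F=0$ and $X\le\delta n/2$. This takes at most $n+n/2$ events.
2. While $Z>\delta n/2$, perform the following round. First, $d_*$ times in succession, a single departs from a full server. Then a job of size $d_*$ arrives. The $d_*$ idle slots lie on distinct servers, so every rule must split this job. The round restores $F=0$ and lowers $Z$ by $d_*$. All rounds together take at most $(d_*+1)n/d_*\le3n/2$ events.

The final state lies in $\mathcal A$. Each prescribed class of events has rate at least $\beta\delta n$ for large $n$. For the arrivals this is assumed. The two kinds of departure have rates at least $\delta n/(2c)$ and $\delta n/2-c^2$.

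Generate the process from a Poisson clock of rate $2n$. Given the clock and the past, each tick produces the prescribed event with probability at least $\beta\delta/2$. With probability at least $1/2$, there are at least $3n$ ticks by time $2$. Since $\delta\ge1/\log\gamma$, for large $\gamma$ the set $\mathcal A$ is hit by time $2$ with probability at least
$$\tfrac12(\beta\delta/2)^{3n}\ge e^{-4n\log\log\gamma}.\tag{6}$$

*Step 2: a potential in the band $\delta n\le U\le3\delta n$.* Put $b=\beta\delta/4$. With open states defined as in Appendix C, let
$$g=\begin{cases}b^F&\text{if the state is open},\\ b^{3c-F}&\text{if it is not open and }F\le c,\\0&\text{otherwise.}\end{cases}$$
Say that an event makes *progress* if it cuts a block or admits a split job. Let $r_{\rm split}$ be the rate of split admissions.

Whenever $g>0$, there are events of total rate at least $\beta\delta n=4bn$, each of which either makes progress or leads to a value of at least $g/b$:

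- In an open state, use the arrival of a single, as in Appendix C.
- In a state that is not open and has $F=c$, use an arrival of size $d_*$. It must be split.
- In a state that is not open and has $F<c$, use the departure of a collocated job from a full server. Such jobs hold at least $\delta n-c^2$ slots, so there are at least $\delta n/(2c)$ of them. A departing single gives the value $b^{3c-F-1}$. A larger job leaves an open state, whose value is at least $b^{2c-1}\ge b^{3c-F-1}$.

In all three cases $g/b\le1$. Hence, throughout the band,
$$r_{\rm cut}+r_{\rm split}+\mathcal Lg\ge4bn\cdot g/b-2ng=2ng.$$
Moreover, $g\ge a:=b^{3c}$ when $F<c$.

In the band, $D\le\rho n-\delta n$ and $F\le3\delta n$. Lemma 3 therefore applies with $\varepsilon=\delta$, $\omega=3$ and $R=2$. Set $\Phi=\Psi+aF-g$. Then $-1\le\Phi\le5cn$ and $|\Delta\Phi|\le J:=5c^2$. Using (2) separately for $F\ge c$ and $F<c$, we obtain, for large $n$,
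$$\mathcal L\Phi-r_{\rm split}\le6c^3/\delta+a\,\mathcal LF-2ng\le-\alpha n,\qquad\alpha:=a\delta/2.\tag{7}$$

*Step 3: staying in $\mathcal B$.* Define
$$V=\exp(\theta_1U+\theta\Phi),\qquad\theta_1=\frac{\log\gamma}{2c},\qquad\theta=\frac{\alpha}{4J^2}.$$
Note that $\theta(J+1)\le1/2$. For $\gamma\ge4^c$, the relative change $\Delta V/V$ satisfies the following bounds.

- If $U$ does not change, it is at most $\theta\Delta\Phi+\theta^2J^2$.
- At a split admission, $\Delta U\le-2$, so it is at most $-1/2\le\theta\Delta\Phi-\theta$.
- At a split departure, $\Delta U\le c$, so it is at most $\theta\Delta\Phi+2\sqrt\gamma$. These events have total rate at most $n/\gamma$.

By (7), in the band
$$\mathcal LV/V\le-\theta\alpha n+2\theta^2J^2n+2n/\sqrt\gamma=-\theta\alpha n/2+2n/\sqrt\gamma.$$
The product $\theta\alpha$ is a constant multiple of $\delta^{6c+2}$, and $\delta\ge1/\log\gamma$. So $\mathcal LV\le0$ in the band for large $\gamma$.

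Next, $\theta_1\delta=10\log\log\gamma\ge5c\theta$. On $\mathcal A$ we therefore have $V\le e^{2\theta_1\delta n}$ and $\mathcal LV\le4n\sqrt\gamma\,e^{2\theta_1\delta n}$. Outside $\mathcal B$ we have $V\ge e^{3\theta_1\delta n-1}$. By Dynkin's formula, a process started in $\mathcal A$ leaves $\mathcal B$ by time $t$ with probability at most
$$e\,(1+4n\sqrt\gamma\,t)\,e^{-10n\log\log\gamma}.$$
This is $o(1)$ for $t=H:=e^{5n\log\log\gamma}$. Lemma 2 and (6) complete the proof. □

### F. Proof of Lemma 7

Put $\lambda=\log\log\gamma/(32c\log\gamma)$, and take $\gamma$ so large that $\lambda\le1/8$. Jobs arrive at rate at most $\rho n\le\lambda S$. Let $N$ be the number of collocated jobs, including singles. Define
$$\mathcal A=\{Y=0,\ N\le3\lambda S\},\qquad\mathcal B=\{Y=0,\ N<S\}.$$
In $\mathcal B$ some server is empty, so every arrival is admitted and collocated. It suffices to show that the fraction of time outside $\mathcal B$ is $o(1)$.

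*Staying in $\mathcal B$.* An exit requires $N=S$. For $V=(2\lambda)^{-N}$,
$$\mathcal LV/V\le S/2-(1-2\lambda)N,$$
which is nonpositive when $N\ge2S/3$. Starting from $\mathcal A$, the probability of an exit by time $t$ is therefore at most $(1+St/2)(2\lambda)^{S/3}$. This is $o(1)$ for $t=H:=(2\lambda)^{-S/4}$. For large $\gamma$, we have $H\ge e^{(S/5)\log\log\gamma}$.

*Entering $\mathcal A$.* Let $m=\lceil4\lambda S\rceil$. Require three independent events during one unit of time: no job arrives, all collocated jobs finish, and all split jobs that use one of the first $m$ servers finish. Their joint probability is at least
$$e^{-\lambda S}\,e^{-n/2}\,(2\gamma)^{-cm}.$$
Afterwards $N=0$ and the first $m$ servers are empty. As long as $N<m$, one of these servers is empty, so no new job is split.

Since $\mathcal LN\le\lambda S-N$, Lemma 1(a) with $\ell=2\lambda S$ shows that $N\le3\lambda S$ during the next $S$ time units with probability $1-o(1)$. The remaining split jobs all finish in that period, except with probability at most $ne^{-S/\gamma}$. Hence $\mathcal A$ is hit by time $S+1$ with probability at least
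$$q=\tfrac12e^{-\lambda S-n/2}(2\gamma)^{-cm}.$$

As $\gamma\to\infty$, we have $4c\lambda\log(2\gamma)\sim\frac18\log\log\gamma$. Thus $q\ge e^{-(S/7)\log\log\gamma}$ for large $\gamma$ and $S$. Lemma 2 completes the proof. □

### G. Proof of Theorem 1

(i) Give each arrival an independent unit exponential variable, hidden from the rule. Its runtime is this variable times the mean set by its placement. Compare with an infinite system that admits every job and uses the mean $\gamma_d$ for every job of size $d$. Apart from the initial jobs, which eventually leave, the real occupancy is at most the occupancy of this system.

The latter is $\sum_ddN_d$, where the $N_d$ are independent Poisson variables with means at most $\rho_d\gamma_dn/d$. Its mean is at most $\rho\Gamma n$, and its variance is at most $c\rho\Gamma n$. Chebyshev's inequality gives $\limsup_{t\to\infty}\Pr[F(t)<c]=o(1)$. All arrivals are admitted when $F\ge c$, so $u=\rho-o(1)$.

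For (ii) and (iii), take $\gamma_0=\gamma$, $y_1=z$ and $y_d=\infty$ for $d\ge2$. By (1) and $X\le2W$, on $\mathcal S$ we have
$$D+F/\gamma\le\big[1-\zeta(1-z-3\delta)\big]n.\tag{8}$$
For $z=\sigma\rho_+$, the bracket equals $f(\rho_+)+3\zeta\delta$. Suppose that the load stays in $[\rho_-,\rho_+]$ with $f(\rho_+)<\rho_-$. For sufficiently small $\delta\le\eta/3$, condition (3) then holds on $\mathcal S$ with some $\varepsilon>0$, so Lemma 5(a) applies.

(ii) Take $\rho_-=\rho_+=\rho$. It remains to exhibit a state in $\mathcal C$. List the slots by cycling through the servers, so that any $c$ consecutive slots lie on distinct servers. Along this list, place $\lfloor\sigma_d\gamma_dn/(d\Gamma)\rfloor$ jobs of each size $d$. All these jobs are scattered, and $W\le F\le c^2$. Also $Z_d\le\sigma_d\gamma_dn/\Gamma\le\rho\sigma_d\gamma_dn$. The state lies in $\mathcal C$ for large $n$.

(iii) By Lemma 5(b), with margin $\min\{1,\rho_+-1\}$, the state at time $t_1$ lies in $\mathcal C$ with probability $1-o(1)$. Apply Lemma 5(a) from that time. □

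### H. Proof of Theorem 2

The lower bound in (a) follows from Theorem 1(i), by letting $\rho\uparrow1/\Gamma$. The lower bound in (b) follows from Lemma 7, which covers PA.

*Upper bound for bounded $\gamma$.* We treat any menu with $\rho_d\le\sigma_d$, which includes all fixed prices with $\rho\le1$. Let $\delta=(1-\sigma)/12$, $s=\sigma/2$ and $R=3$. Take $\kappa_2$ from Lemma 5, and set
$$\varepsilon=\frac{\zeta(1-\sigma)}4,\qquad x=\zeta\min\Big\{\frac\sigma2,\ \frac{1-\sigma}{12},\ \frac{\kappa_2(1-\sigma)}4\Big\}.$$

If $\rho<1-x$, then $u\le1-x$. Otherwise $\rho_1\ge\sigma-x\ge s$. Choose $y_1=z=\sigma+3x$, which is at least $\rho_1(1+x)/\rho$, and let $y_d=\infty$ for $d\ge2$. By (8), on $\mathcal S$,
$$D+F/\gamma_0\le(1-2\varepsilon)n\le(\rho-\varepsilon)n.$$
Lemma 5(c) gives $u\le1-2\varepsilon+o(1)\le1-x$ for large $S$. All estimates are uniform over the loads considered. Since $\zeta\ge(\gamma-1)/\gamma_0$, this proves (a) and the first claim of (c).

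*Upper bound for large $\gamma$.* Take $\delta$ as in Lemma 6, and let $\beta=\min\{\sigma,1-\sigma\}/c^2$. At a fixed price, either $\rho<5\delta$, or the hypotheses of Lemma 6 hold. In both cases $u\le5\delta$ for large $S$. This proves (b).

For a menu, Lemma 6 applies if both $\rho_1\ge5\delta$ and $\rho-\rho_1\ge5\delta$. Otherwise $u\le\rho\le\max\{\sigma,1-\sigma\}+5\delta$. This proves the rest of (c). □

### I. Proofs of Theorem 3 and Corollary 1

*Theorem 3.* A user accepts only when a cell is available, and each cell lies on one server. So no arrival is lost or split.

Let $O_d$ be the number of occupied slots in pool $d$. After time $t_1$ we have $\mathcal LO_d\le\sigma_d\rho n-O_d$. Apply Lemma 1 with
$$\ell=\sigma_d(1+\rho)n/2,\qquad\alpha=\sigma_d(1-\rho)/2.$$
A full pool has $O_d\ge\sigma_dn-c=\ell+\Omega(n)$. After a union bound over the pools, Lemma 1(b) gives (i) and Lemma 1(a) gives (ii). □

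*Corollary 1.* For the upper bound on $r$, take $\rho_{\max}=1$ and budgets uniform on $[1-\eta,1]$. A fixed price earns at most $nu^*$. GPA with base price $1-\eta+\eta^2$ has load $1-\eta$, so it earns at least $((1-\eta)^2-o(1))n$. Letting $\eta\downarrow0$ gives $r(\gamma)\le\limsup_Su^*$.

For the lower bound, let $p^*$ maximize $p\rho(p)$. No policy earns more than $np^*\rho(p^*)$. Suppose that PA has goodput $\rho-o(1)$ at every load $\rho\le u_0$, where $u_0\le1$. By continuity, some $p\ge p^*$ satisfies
$$\rho(p)=\min\{\rho(p^*),u_0\}\ge u_0\,\rho(p^*).$$
Hence $r(\gamma)\ge u_0$. Theorem 1(i) allows every $u_0<1/\Gamma$. For large $\gamma$, Lemma 7 allows $u_0=\log\log\gamma/(32c^2\log\gamma)$.

Together with Theorem 2, these bounds give $1/r-1=\Theta(\gamma-1)$ on each bounded interval $(1,\gamma_0]$. They also give $1/r=\Theta(\log\gamma/\log\log\gamma)$ as $\gamma\to\infty$. The stated formula follows. □

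### J. Proof of Theorem 4

For a parameter $\rho_+$, set $y_d=\rho_+\sigma_d\gamma_d$. On $\mathcal S$, each quantity $(y_d+\delta)n-Z_d$ is nonnegative. Also $\sum_dZ_d\le n-F$. Therefore
$$\rho_+n-\sum_d\frac{Z_d}{\gamma_d}\ \ge\ \sum_d\frac{(y_d+\delta)n-Z_d}{\gamma_0}-c\delta n\ \ge\ \frac{(\rho_+\Gamma-1)n+F}{\gamma_0}-c\delta n.$$
Jobs that are not scattered hold at most $cW\le c\delta n$ slots. Hence, on $\mathcal S$,
$$D+F/\gamma_0\le\big(\rho_+-(\rho_+\Gamma-1)/\gamma_0+2c\delta\big)n.\tag{9}$$

(i) Take $\rho_+=\rho$ and $\delta\le\eta/(2c)$ small enough that (9) implies (3) with some $\varepsilon>0$. The state built in Appendix G(ii) lies in $\mathcal C$. Apply Lemma 5(a).

(ii) Put $\mu=(\Gamma-1)/\gamma_0\in(0,1)$, $\delta=\mu/(8c)$ and $\varepsilon=\mu/2$. Take $\kappa_2$ from Lemma 5 with $s=\sigma/2$ and $R=3$. Set $x=\min\{\mu/8,\kappa_2\varepsilon\}$ and $\rho_+=1+x$.

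A load below $1-x$ gives $u\le1-x$. For $\rho\in[1-x,1]$, the right side of (9) is at most $(1-5\mu/8)n\le(\rho-\varepsilon)n$. Lemma 5(c) then gives $u\le1-5\mu/8+o(1)$. Thus $u^*\le1-x$ for large $S$. □
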